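# ONE COORDINATE PER WEIGHT: THE CAPACITY OF KERNELIZED PRETRAINED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized stochastic interpolants generate samples with a linear combination of $P$ frozen velocity fields, so the target enters only through $P$ scalar weights per step. We ask how much these weights can store. For models that exactly fit generic finite datasets in $\mathbb R^d$, $d\ge2$, reproducing every $N$-point dataset to every accuracy takes $dN/P+O(N^{2/3})$ steps, at times chosen independently of the target. No fewer than $dN/P$ steps suffice. Each weight therefore stores asymptotically one coordinate, and the benefit of adding models does not saturate. The weights that depend on the target solve a single linear system. For arbitrary sub-Gaussian training distributions, we also determine exactly which ensembles can approximate every orientation-preserving diffeomorphism. There are three obstructions: all the distributions are Gaussian, they share a splitting into independent orthogonal parts, or they share an invariant subspace.

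## 1 INTRODUCTION

The paper *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models*, which we call TFG, builds a generator from the drift

$$b_t(x)=\sum_{i=1}^P\eta_t^i\,b_t^i(x),\tag{1}$$

where the $b^i_t$ are pretrained velocity fields and the weights are fitted by least squares (see also Coeurdoux et al., 2026). Its experiments show that models trained on other datasets are useful, and that sample quality levels off as $P$ grows.

These observations mix two effects: the limits of the class (1), and the limits of least squares within that class. We isolate the first by asking: **how many steps does an ensemble need to output a dataset it has never seen, and what is one more model worth?**

A run of $K$ steps has $PK$ weights and a dataset has $dN$ coordinates, which suggests $K\ge dN/P$. Attaining this bound is harder. Every weight acts on all samples at once. The sampler must also turn Gaussian noise into $N$ clusters of equal mass, and move them over large distances, using only a vanishing fraction of its steps.

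We prove two results.

- **Sharp capacity.** For generic finite training sets, the number of steps is $dN/P+O(N^{2/3})$, whatever the accuracy (Theorem 2.3).
- **An exact criterion for universality.** For any sub-Gaussian training distributions and any $P\ge1$, we give a necessary and sufficient condition for the samplers to approximate all orientation-preserving diffeomorphisms (Theorem 2.5).

### 1.1 RELATED WORK

The closest results concern **control with few vector fields**. Five fields can interpolate any finite dataset (Cuchiero et al., 2020), and finitely many can approximate diffeomorphisms (Agrachev & Sarychev, 2022). On compact homogeneous spaces, two specially constructed fields suffice (Jiang & Chen, 2026). Duan & Cai (2023) and Cai & Duan (2025) study one prescribed nonlinear field together with all affine fields. An exact criterion in that setting, which has $d^2+d+1$ controls, appears in arXiv:2612.39034, where the number of switches is left open. Our fields are prescribed, there may be only one control, and no affine maps are supplied. We obtain both an exact criterion and a step count with a sharp constant.

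Work on **learned sampler coefficients** tunes a few scalars to improve speed or guidance (Shaul et al., 2024; Barthakur et al., 2026). It does not determine the capacity of these scalars.

We borrow several **proof ideas**. Clustering a measure and then moving the clusters is used for neural ODEs by Ruiz-Balet & Zuazua (2023). Cheng et al. (2023) use the Fourier support of a nonlinearity to prove interpolation. Repeated folding is familiar from Telgarsky (2016), and counting parameters through o-minimality from Sontag (1997).

## 2 THE CAPACITY OF AN ENSEMBLE

### 2.1 SOURCES AND SAMPLERS

The **sources** are probability measures $\mu^1,\dots,\mu^P$ on $\mathbb R^d$ with $\int e^{c|a|^2}\mu^i(da)<\infty$ for some $c>0$. We use the interpolant $I_t=(1-t)z+ta$, with $z\sim\gamma=\mathsf N(0,\mathrm{Id})$. The exact velocity of source $i$ is $b^i_t=f^i_t/(1-t)$, where $f^i_t(x)=D^i_t(x)-x$ and

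$$D^i_t(x)=\frac{\int a\,e^{\kappa\langle x,a\rangle-\tau|a|^2/2}\mu^i(da)}{\int e^{\kappa\langle x,a\rangle-\tau|a|^2/2}\mu^i(da)},\qquad \kappa=\frac{t}{(1-t)^2},\quad\tau=\frac{t^2}{(1-t)^2}.\tag{2}$$

**Definition 2.1** (Sampler). *A **step** at time $t$ is a map*

$$x\mapsto x+\sum_{i=1}^P\lambda^if^i_t(x),\qquad\lambda\in\mathbb R^P.$$

*A **$K$-step sampler** $F$ applies steps at times $0\le t_1<\dots<t_K<1$, in that order. Its output law is $F_\#\gamma$.*

For rational times, this is Algorithm 1 of TFG with $\epsilon_t=0$, with $\lambda^i=h\eta^i_t/(1-t)$, and with zero weights at the other grid points. Our approximation statements are stable under small changes of the times, so rationality is no restriction.

### 2.2 CAPACITY AND UNIVERSALITY

**Definition 2.2** (Storage cost). *Let $K_N$ be the least $K$ with the following property. For every $\varepsilon>0$ there are times $t_1<\dots<t_K$ such that, for all $y_1,\dots,y_N$ in the closed unit ball, some weights give an output law within Lévy–Prokhorov distance $\varepsilon$ of $\frac1N\sum_j\delta_{y_j}$.*

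Call the ensemble **generic** if its sources are uniform on disjoint finite sets, each of which affinely spans $\mathbb R^d$, and the inner products $\langle a,a'\rangle$ are linearly independent over $\mathbb Q$. Here $\{a,a'\}$ ranges over unordered pairs from the union of the sets, with $a=a'$ allowed. Lebesgue-almost every choice of sets with at least $d+1$ points each is generic.

**Theorem 2.3.** *Let $d\ge2$. For every generic ensemble there is a constant $C$ such that, for all $N\ge1$,*

$$\frac{dN}{P}\le K_N\le\frac{dN}{P}+CN^{2/3}.$$

*The lower bound holds for all finitely supported sources. If the times may also depend on the target, at least $dN/(P+1)$ steps are needed.*

The proof is in Appendix C. To see the idea, note that small weights move $N$ points by amounts that are linear in the weights to first order. We show that each step can add $P$ to the rank of this linear map. Thus $dN/P$ steps can produce any *small* displacements. If the points start in an arithmetic progression, $O(\log N)$ further steps fold the progression onto one point while retaining the displacements. A last step magnifies them into the target.

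For general sources, we first need to know whether the ensemble is expressive at all. Write $a_V$ for the orthogonal projection of $a$ onto a linear subspace $V$.

**Definition 2.4** (Splittings and balanced subspaces). *A subspace $U$ is a **splitting** if $a_U$ and $a_{U^\perp}$ are independent under every source. A subspace $V$ is **balanced** if, under every source,*

$$\mathbb E\big[a_{V^\perp}\,\big|\,a_V,\ |a|\big]=0.$$

For example, the fixed subspace of an orthogonal symmetry common to all sources is balanced.

**Theorem 2.5.** *Every smooth orientation-preserving diffeomorphism of $\mathbb R^d$ is a locally uniform limit of samplers if and only if:*

1. *some source is not Gaussian, where point masses and other degenerate Gaussians count as Gaussian;*
2. *the only splittings are $\{0\}$ and $\mathbb R^d$;*
3. *the only balanced subspace is $\mathbb R^d$.*

*In that case the approximation holds with all derivatives. Moreover, every probability measure is a weak limit of output laws, and every absolutely continuous one is a limit in total variation.*

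The proof is in Appendix B. Its main ingredient, established in Appendix A, is that steps near $t=0$ can produce affine maps with a number of steps independent of the accuracy.

### 2.3 PRACTICAL CONSIDERATIONS

The upper bound in Theorem 2.3 comes from the following scheme.

---

**Algorithm A: Storing a dataset in the weights**

1. **Sort.** Use $O(N^{2/3})$ steps near $t=0$ to concentrate the noise on a progression of $M=N+O(N^{2/3})$ points $x_j$. Give them labels $\iota(j)\in\{1,\dots,N\}$, each label carrying mass $1/N$.
2. **Write.** At $\lceil dM/P\rceil$ times, solve
$$\sum_{k,i}\lambda^i_kf^i_{t_k}(x_j)=y_{\iota(j)}-a_0\quad\text{for all }j,\tag{3}$$
where $a_0$ is a fixed training point. Apply the weights $\delta\lambda^i_k$, with $\delta$ small.
3. **Fold.** Use $O(\log N)$ steps near $t=1$ to fold the progression onto $a_0$ and magnify the displacements.

---

The target appears only on the right-hand side of (3). These are not the least-squares weights of TFG, and our weights are unbounded as $\varepsilon\to0$. The theorems concern exact velocities and real arithmetic. We make no claim of numerical stability.

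## 3 ILLUSTRATIONS

### 3.1 MIXTURE OF EXPERTS

For $d=784$ and $P=20$, a generic ensemble needs asymptotically $39.2$ steps per stored image. Doubling $P$ halves this number. The sizes of the training sets affect only the lower-order term. In this setting, the capacity of the class (1) has no plateau in $P$.

### 3.2 CROSS-DOMAIN ENHANCEMENT

When $d=1$, the conditions of Theorem 2.5 fail exactly when all sources are Gaussian or all are symmetric about $0$. A model of $\mathsf N(1,1)$ generates only Gaussian laws, and a model of a random sign generates only symmetric laws. Together they approximate every law.

When $d=2$, take the uniform law on $[0,1]\times[0,2]$ and its rotation by $45^\circ$ about the origin. Each alone generates only product laws in its own axes. Their covariances have no common eigenvector, which gives condition 2. Their means span the plane and lie in every balanced subspace, which gives condition 3. This pair also approximates every law.

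## 4 CONCLUSION

A generic ensemble of memorizing models stores asymptotically one coordinate per weight, which is the most possible. For general sources, three explicit conditions decide whether the ensemble approximates all orientation-preserving diffeomorphisms.

Two questions remain. We do not know the true order of $K_N-dN/P$. Also, conditions 1 and 2 are necessary even for approximating all *laws*, but we have proved condition 3 necessary only for approximating all *maps*.

## A MAPS AVAILABLE NEAR TIME ZERO

Unless stated otherwise, maps converge locally uniformly with all derivatives. Composition is continuous in this topology.

### A.1 PRELIMINARIES

Let $\bar a^i$ and $\Sigma^i$ be the mean and covariance of $\mu^i$, and set

$$\Lambda^i(y)=\log\int e^{\langle y,a\rangle}\mu^i(da),\qquad m^i=\nabla\Lambda^i,\qquad H^i=\nabla^2\Lambda^i.$$

The moment assumption makes $D^i_t(x)$ real-analytic on a neighborhood of $[0,1)\times\mathbb R^d$. As $t\to0$,

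$$D^i_t(x)=\bar a^i+t\Sigma^ix+O(t^2),\qquad D^i_t(y/\kappa)\to m^i(y).\tag{4}$$

We use two equivalences.

- *$V$ is balanced if and only if $D^i_t(V)\subset V$ for all $i,t$.* The inclusion says that $\int a_{V^\perp}e^{\langle y,a_V\rangle-\tau|a|^2/2}\mu^i(da)=0$ for all $y\in V$ and $\tau>0$. Apply uniqueness of Laplace transforms.
- *$U$ is a splitting if and only if every $H^i(y)$ preserves $U$.* Both statements say that $\Lambda^i(y)=\Lambda^i(y_U)+\Lambda^i(y_{U^\perp})$.

Let $G_k$ be the set of smooth maps that, for every $h>0$, are limits of samplers with at most $k$ steps, all at times in $(0,h)$. Each $G_k$ is closed. Put $G=\bigcup_kG_k$. A family of maps has **bounded cost** if it lies in a single $G_k$.

**Composition rule.** Suppose $W_n$ are samplers with at most $k$ steps, at positive times tending to $0$. If $F_n\in G_l$ and $W_n\circ F_n\to F$, then $F\in G_{k+l}$. Indeed, $F_n$ can be approximated using times earlier than those of $W_n$. In particular, $G_k\circ G_l\subset G_{k+l}$.

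For the rest of this appendix, assume conditions 1–3 of Theorem 2.5.

### A.2 TRANSLATIONS AND NONLINEAR MAPS

**Lemma A.1.** *The maps $x\mapsto\rho x+v$, with $\rho\in\mathbb R$ and $v\in\mathbb R^d$, have bounded cost.*

*Proof.* Write $\bar a=\bar a^1$. By (4), the homotheties $x\mapsto\bar a+\rho(x-\bar a)$ lie in $G_1$. Let $V$ be the set of $v$ for which translation by $v$ lies in $G$. It is closed under addition, and conjugating by homotheties shows that it is a linear subspace. Choosing a basis shows that these translations have bounded cost. It remains to prove $V=\mathbb R^d$.

Put $A=\bar a+V$. We claim that

$$f^i_t(p)\in V\qquad\text{for all }p\in A,\ i\le P,\ t\in(0,1).\tag{5}$$

Suppose instead that $f^i_{t_*}(p)\notin V$. Choose samplers $W_n$, with boundedly many steps at times in $(0,1/n)$, converging to translation by $\bar a-p$. Then $F_n=f^1_{1/n}\circ W_n$ converges to $x\mapsto p-x$. For large $n$ it therefore has a zero $p_n$, with $p_n\to p$.

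We may arrange that $p_n\notin A$. To see this, suppose $p_n\in A$. For large $n$ we have $f^i_{t_*}(p_n)\notin V$. By analyticity, $f^i_t(p_n)\notin V$ for some $t\in(0,1/n)$ earlier than all times of $W_n$. Precomposing $W_n$ with the step $\mathrm{id}+\lambda f^i_t$ moves the zero to

$$p_n-\lambda f^i_t(p_n)+O(\lambda^2).$$

This point is outside $A$ for small $\lambda\ne0$. Take $\lambda=\lambda_n$ small enough to preserve all the convergences.

Now write $p_n=q_n+\delta_n\nu_n$, where $q_n\in A$, $\nu_n\in V^\perp$ is a unit vector, and $0<\delta_n\to0$. Pass to a subsequence with $\nu_n\to\nu$. Apply, in order:

- the map $x\mapsto q_n+\delta_n(x-\bar a)$, whose cost is bounded in $n$;
- the sampler $W_n$;
- the step $\mathrm{id}-\delta_n^{-1}f^1_{1/n}$.

With $y=x-\bar a-\nu_n$, the result is

$$W_n(p_n+\delta_ny)-\delta_n^{-1}F_n(p_n+\delta_ny).$$

Since $F_n(p_n)=0$, Taylor's formula shows that this converges to $\bar a+(x-\bar a-\nu)=x-\nu$. The composition rule gives $\nu\in V$, a contradiction. This proves (5).

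By (5), $D^i_t(A)\subset A$. Differentiating at $t=0$ gives $\Sigma A\subset V$, where $\Sigma=\sum_i\Sigma^i$. The matrix $\Sigma$ is invertible. Otherwise some coordinate would be almost surely constant under each source, violating condition 2 if $d\ge2$ and condition 1 if $d=1$. Comparing dimensions gives $\Sigma A=V$, so $0\in A$ and $A=V$. Hence $V$ is balanced, and condition 3 finishes the proof. $\square$

**Lemma A.2.** *The maps $x\mapsto x+v\,m^i(cx+p)$, with $v,c\in\mathbb R$ and $p\in\mathbb R^d$, have bounded cost.*

*Proof.* If $cv=0$, use Lemma A.1. Otherwise apply $x\mapsto(cx+p)/\kappa$, followed by a step at time $t$ with weight $1-\kappa/(cv)$ on model $i$ alone. By (4), the result converges as $t\to0$ to

$$\frac{cx+p}{cv}+m^i(cx+p).$$

Multiply by $v$ and translate by $-p/c$. $\square$

### A.3 LINEAR MAPS

**Lemma A.3.** *There are an index $i$ and a unit vector $\xi$ such that, for every $k\ge1$,*

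$$\xi^{\otimes k}\in\operatorname{span}\{\nabla^k\Lambda^i(y):y\in\mathbb R^d\}.$$

*Proof.* Choose a non-Gaussian source and drop its index. Jensen's inequality and the moment assumption give $\langle\bar a,y\rangle\le\Lambda(y)\le C(1+|y|^2)$, so $\Lambda$ is a tempered distribution. If $\widehat\Lambda$ were supported at $0$, then $\Lambda$ would be a polynomial of degree at most two, and the source would be Gaussian. So we can take $\xi$ parallel to a nonzero point of the support.

If a symmetric tensor $T$ is orthogonal to every $\nabla^k\Lambda(y)$, then $\langle T,\zeta^{\otimes k}\rangle\widehat\Lambda(\zeta)=0$. The polynomial factor must vanish on the support, so $\langle T,\xi^{\otimes k}\rangle=0$. $\square$

**Lemma A.4.** *The set $G$ contains $GL^+_d(\mathbb R)$. If $d\ge2$, it also contains an orthogonal projection other than $0$ and $I$.*

*Proof.* Let $H=H^i(p)$. Letting $c\to0$ in

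$$x\mapsto x+\frac vc\big(m^i(cx+p)-m^i(p)\big)$$

shows that the matrices $I+vH$ have bounded cost. By scaling and closedness, so do the matrices $H-\theta I$, for $\theta\in\mathbb R$.

The minimal polynomial $\chi$ of $H$ has simple real roots. If $\deg q<\deg\chi$, then $\chi+\epsilon q$ has only real roots $\theta_j$ for small $\epsilon>0$. Hence

$$\epsilon\,q(H)=\prod_j(H-\theta_jI).$$

So every real polynomial in $H$ lies in $G$. This includes $e^{sH}$ for all real $s$, and the spectral projections of $H$. If $d\ge2$, condition 2 provides a nonscalar $H$, which proves the second assertion.

Let $\mathfrak h$ be the Lie algebra generated by all the $H^i(p)$. It is closed under transposition, and contains $E=\xi\xi^{\mathsf T}$ by Lemma A.3. For $Q\in\mathfrak h$,

$$QE=\tfrac12\big([Q,E]+[[Q,E],E]\big)+\langle\xi,Q\xi\rangle E\in\mathfrak h.$$

Thus $u\xi^{\mathsf T}\in\mathfrak h$ for every $u$ in the nonzero subspace $U=\mathfrak h\xi$. The identity

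$$[Q,u\xi^{\mathsf T}]\xi=Qu-\langle\xi,Q\xi\rangle u$$

shows that $\mathfrak h$ preserves $U$. By condition 2, $U=\mathbb R^d$. Finally,

$$[u\xi^{\mathsf T},\xi w^{\mathsf T}]=uw^{\mathsf T}-\langle u,w\rangle E,$$

so $\mathfrak h=\mathfrak{gl}_d(\mathbb R)$. The one-parameter groups $e^{sH}$ therefore generate the connected group $GL^+_d(\mathbb R)$. $\square$

## B PROOF OF THEOREM 2.5

**Necessity.** If all sources are Gaussian, every sampler is affine. If $U$ is a splitting, (2) shows that every sampler acts separately on $U$ and $U^\perp$. If $V$ is balanced, every sampler maps $V$ into itself. Each property passes to pointwise limits. When the corresponding condition fails, the property excludes some orientation-preserving diffeomorphism.

**Sufficiency.** Let $\mathcal Y$ be the set of vector fields

$$Y(x)=B\,m^i(B^{-1}x+p),\qquad B\in GL_d^+(\mathbb R),\quad p\in\mathbb R^d,\quad i\le P.$$

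By Lemmas A.2 and A.4, $\mathrm{id}+vY\in G$ for all $Y\in\mathcal Y$ and $v\in\mathbb R$.

Let $\mathcal E$ be the closed linear span of $\mathcal Y$. It contains $m^i(cx+p)$ for all $c>0$. Differentiating $k\ge0$ times in $c$ and letting $c\to0$ shows that it contains $\nabla^{k+1}\Lambda^i(p)[x,\dots,x,\cdot]$. By Lemma A.3, it contains $\langle\xi,x\rangle^k\xi$. For $d=1$, these fields span all polynomial fields.

For $d\ge2$, conjugation by $GL_d^+(\mathbb R)$ preserves $\mathcal E$ and gives $\langle w,x\rangle^ku$ whenever $\langle w,u\rangle=1$. Scaling and continuity remove this restriction. Again $\mathcal E$ contains all polynomial fields, and hence all smooth fields.

Let $F$ be an orientation-preserving diffeomorphism. The maps $(F(sx)-F(0))/s$, a path in $GL^+_d(\mathbb R)$, and a path of translations give a smooth isotopy from the identity to $F$. So $F$ is the time-one map of a smooth time-dependent field.

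Fix a compact set and an order of differentiation. Near the trajectories starting in that set, approximate this field by one that is piecewise constant in time, with values $\sum_lv_lY_l$ in the span of $\mathcal Y$. On each time interval, the composition of the maps $\mathrm{id}+hv_lY_l$ is a smooth consistent one-step method. Its iterates converge to the flow, and so do their derivatives, by the same statement for the variational equations. Thus $F$ is a limit of elements of $G$, and hence of samplers.

**Laws.** Finite mixtures of nondegenerate Gaussians are weakly dense among all laws, and dense in total variation among absolutely continuous laws. Such a mixture has a smooth positive density $\varrho$. It equals $F_\#\gamma$, where $F$ is the triangular map given by successive conditional quantiles, which is a smooth orientation-preserving diffeomorphism.

Take samplers $F_n\to F$. For each $y$ and large $n$, there is a point $x_n$ with $F_n(x_n)=y$ and $x_n\to F^{-1}(y)$. By change of variables, the density $\varrho_n$ of the absolutely continuous part of $(F_n)_\#\gamma$ satisfies $\liminf\varrho_n\ge\varrho$ almost everywhere. The total variation distance $\int(\varrho-\varrho_n)_+$ therefore tends to zero. $\square$

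## C PROOF OF THEOREM 2.3

A generic ensemble satisfies conditions 1–3. Its sources are not Gaussian. A nontrivial splitting would put a rectangle in each training set, and a right angle is a rational relation among inner products. Finally, $|a|$ determines the training point $a$, so a balanced subspace contains every training point. Appendix A therefore applies.

Let $a_0,a_1$ be a closest pair in the first training set, and put $\omega=a_1-a_0$. By genericity, each training set has a unique point $a^i_0$ nearest to $a_0$. Choose $\theta_*\in(0,1/2)$ so that $a^i_0$ remains the unique nearest point to $a_0+\theta\omega$ for all $i$ and all $0\le\theta\le\theta_*$. Given $M\ge1$, define

$$n=\lceil\log_2(M/\theta_*)\rceil,\qquad\theta_j=(j+\tfrac34)2^{-n},\qquad x_j=a_0+\theta_j\omega\quad(0\le j<M).$$

Then $0<\theta_j<\theta_*$. In Sections C.1–C.3, $C$ depends only on the ensemble.

### C.1 SORTING THE NOISE

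Let $\mathcal L_k$ be the weak closure of $\{F_\#\gamma:F\in G_k\}$. If $\nu\in\mathcal L_k$ and $J$ is a $\nu$-almost everywhere limit of maps in $G_l$, then $J_\#\nu\in\mathcal L_{k+l}$. This holds for $J\in G_l$ by continuity of pushforward, and then in general by bounded convergence.

**Lemma C.1.** *There are $M\le N+4N^{2/3}$, $k\le CN^{2/3}$, a law $\nu_0\in\mathcal L_k$ supported on $\{x_j\}_{j<M}$, and labels $\iota(j)\in\{1,\dots,N\}$ such that each label has total mass $1/N$.*

*Proof.* Choose an edge $[a,a']$ of the convex hull of the first training set, and put $g=a-a'$. Choose $p$ such that $\langle p,\cdot\rangle$ is maximal on the hull exactly along this edge. If $\langle g,x\rangle\ne0$, then

$$m^1(cx+c^2p)\to a'+\mathbf 1\{\langle g,x\rangle>0\}\,g\qquad(c\to\infty).$$

Apply Lemmas A.1 and A.2, and conjugate by two fixed rotations. It follows that the **cuts**

$$x\mapsto x+s\,\mathbf 1\{\langle x,e_l\rangle>\theta\}\,e_l,\qquad l\in\{1,2\},\quad s>0,\quad\theta\in\mathbb R,$$

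are Lebesgue-almost everywhere limits of maps of bounded cost. Cuts preserve absolute continuity of laws.

Let $r=\lceil N^{1/3}\rceil$, and write $N=ur+w$ with $0\le w<r$. Divide the first coordinate axis into $u$ intervals of Gaussian mass $r/N$ and $w$ intervals of mass $1/N$. Divide the second into $r$ intervals of mass $1/r$. There are $M=(u+w)r\le N+r^2$ product cells.

By independence of the coordinates, the $ur$ cells in the first $u$ columns have mass $1/N$. Give each its own label. Give one label to each of the remaining $w$ columns.

Apply cuts at the interval endpoints, from the highest downward, with jump $rs$ in the first coordinate and $s$ in the second. This takes at most $u+w+r\le CN^{2/3}$ cuts. Numbering intervals from zero, the cell $(j_1,j_2)$ is translated by $s(rj_1e_1+j_2e_2)$. Dividing by $s$ and letting $s\to\infty$ collapses it to $rj_1e_1+j_2e_2$.

Let $\Pi$ be the projection from Lemma A.4. Choose $B_1\in GL_d^+(\mathbb R)$ with $\Pi B_1e_1=\Pi B_1e_2\ne0$, and $B_2\in GL_d^+(\mathbb R)$ sending this vector to $\omega$. The map $B_2\Pi B_1\in G$ does not depend on $N$, and sends the atoms to $(rj_1+j_2)\omega$. A dilation and a translation send them to the points $x_j$. $\square$

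### C.2 WRITING AT FULL RANK

Put $\mathbf f^i_t=(f^i_t(x_j))_{j<M}\in\mathbb R^{dM}$.

**Lemma C.2.** *There are $\lceil dM/P\rceil$ times $t_k\in(0,1)$ such that the vectors $\mathbf f^i_{t_k}$ span $\mathbb R^{dM}$.*

*Proof.* We show that, for $1\le P'\le P$ and linearly independent $\xi^1,\dots,\xi^{P'}\in\mathbb R^{dM}$,

$$\Delta(t)=\det\big[\langle\xi^l,\mathbf f^i_t\rangle\big]_{i,l\le P'}\not\equiv0.\tag{6}$$

This suffices. Taking the $\xi^l$ orthogonal to the vectors already chosen, each new time either completes the span or increases its dimension by $P$.

List training set $i$ as $a^i_0,a^i_1,\dots$. For $k\ge1$, put

$$g^i_k=a^i_k-a^i_0,\qquad\sigma^i_k=\tfrac12(|a^i_k|^2-|a^i_0|^2).$$

With $s=t/(1-t)$, we have $\kappa=s+s^2$ and $\tau=s^2$. Formula (2) becomes

$$f^i_t(x_j)=a^i_0-x_j+\frac{\sum_kg^i_kq^i_{jk}}{1+\sum_kq^i_{jk}},\qquad q^i_{jk}=e^{(s+s^2)\langle x_j,g^i_k\rangle-s^2\sigma^i_k}.$$

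Since $a^i_0$ is the unique nearest point to $x_j$, we have $\sigma^i_k>\langle x_j,g^i_k\rangle$. Hence, for some $c>0$ and all large $s$, every $q^i_{jk}$ is at most $e^{-cs^2}$.

Expand $\Delta$ as a convergent power series in these variables. The determinant is linear in each row, so each monomial uses at most one index $j_i$ for each source. It has the form

$$\prod_{i\le P'}\prod_k(q^i_{j_ik})^{\alpha^i_k}=e^{(s+s^2)B-s^2R},\qquad R=\sum_{i,k}\alpha^i_k\sigma^i_k,\quad B=\sum_{i,k}\alpha^i_k\langle x_{j_i},g^i_k\rangle.$$

Writing $\xi^l=(\xi^l_j)_{j<M}$, the coefficient of $\prod_{i\le P'}q^i_{j_ik_i}$ is

$$\det\big[\langle\xi^l_{j_i},g^i_{k_i}\rangle\big]_{i,l\le P'}.\tag{7}$$

For each $i$, the $g^i_k$ span $\mathbb R^d$. The possible $i$th rows of (7) therefore span $\mathbb R^{P'}$. Choosing the pairs $(j_i,k_i)$ successively, we can make (7) nonzero.

No other monomial in the expansion has the same pair $(B,R)$. The numbers $\sigma^i_k$ are rationally independent, so $R$ determines all the exponents $\alpha^i_k$. For our monomial, $B$ then determines

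$$\sum_i\theta_{j_i}\langle\omega,g^i_{k_i}\rangle.$$

The numbers $\langle\omega,g^i_{k_i}\rangle$ are nontrivial integer combinations of disjoint sets of inner products, so they are also rationally independent. Since the $\theta_j$ are distinct rationals, this sum determines every $j_i$.

Our monomial is at least $e^{-c's^2}$ for some $c'$ and all large $s$. Truncate the series at a degree high enough to include it and to make the remainder $o(e^{-c's^2})$. Collect the finitely many retained terms according to $(B,R)$. The ratio of any two distinct exponentials tends to $0$ or $\infty$, so one term with nonzero coefficient dominates the others. Since (7) is nonzero, it also dominates the remainder. This proves (6). $\square$

### C.3 FOLDING AND THE UPPER BOUND

Let $\pi(x)$ be the nearest point to $x$ in the first training set. As $t\to1$, the step with weight $1-\rho$ on model $1$ alone converges to

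$$T_\rho(x)=\pi(x)+\rho\,(x-\pi(x)),$$

locally uniformly on the open set where the nearest point is unique.

Because $a_0,a_1$ are a closest pair, $\pi(a_0+\theta\omega)$ equals $a_0$ for $0\le\theta<1/2$ and $a_1$ for $1/2<\theta\le1$. So on the open segment, away from its midpoint, $T_2$ acts by $\theta\mapsto2\theta\bmod1$.

The first $n$ iterates of each $\theta_j$ avoid $1/2$ and end at $3/4$. The map $T_4$ sends $3/4$ to $0$. Consequently, for all sufficiently small $w\in\mathbb R^d$, and with $\rho=2^{-n-2}/\delta$,

$$T_\rho\circ T_4\circ T_2^{\,n}(x_j+w)=a_0+w/\delta.\tag{8}$$

Take $M$ and $\iota$ from Lemma C.1, and the times from Lemma C.2 in increasing order. Solve (3) using a fixed right inverse. The steps with weights $\delta\lambda^i_k$ send $x_j$ to

$$x_j+\delta(y_{\iota(j)}-a_0)+O(\delta^2),$$

uniformly over targets in the unit ball. By (8), the folding maps then send this point to $y_{\iota(j)}+O(\delta)$.

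Given $\varepsilon>0$, make the following choices in order. None depends on the target.

1. Choose $\delta$ so that (8) applies and the last error is below $\varepsilon/3$.
2. Replace the $n+2$ folding maps by steps at increasing times, later than the writing times and close enough to $1$ to add error below $\varepsilon/3$. This is uniform in the target, because the trajectories stay in compact sets where $\pi$ is unique.
3. By joint continuity in the input and the target, choose disjoint balls around the $x_j$ that the writing and folding steps send within $\varepsilon$ of $y_{\iota(j)}$.
4. By Lemma C.1, prepend at most $CN^{2/3}$ steps, earlier than the writing times, that give the $j$th ball mass at least $\nu_0(\{x_j\})-\varepsilon/M$.

The output law is within Lévy–Prokhorov distance $\varepsilon$ of the target. After enlarging $C$, the number of steps is at most

$$\lceil dM/P\rceil+n+2+O(N^{2/3})\le dN/P+CN^{2/3}.$$

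### C.4 THE LOWER BOUND

We use the following consequence of Wilkie (1996) and uniform finiteness in o-minimal structures (van den Dries, 1998, Chapter 3). *If a family of subsets of $\mathbb R$ is defined by one first-order formula in $+,\times,<,\exp$ with real parameters, then its members have a uniformly bounded number of connected components.*

For finitely supported sources, (2) shows that a $K$-step sampler $F_{\mathbf t,\lambda}(z)$ is defined by such a formula, jointly in its times, weights and input. Suppose $PK<dN$. For $\mathbf z=(z_1,\dots,z_N)$, let

$$S_0=\big\{(F_{\mathbf t,\lambda}(z_j))_{j\le N}:\lambda\in\mathbb R^{PK}\big\}\cap[-2,2]^{dN}.$$

This set is Lebesgue-null, since it lies in a smooth image of $\mathbb R^{PK}$. For $0<\varepsilon\le1/(2N)$ and $1\le l\le dN$, put $S_l=S_{l-1}+[-\varepsilon,\varepsilon]e_l$.

Every line parallel to $e_l$ meets $S_{l-1}$ in at most $C_0$ intervals or points, with $C_0$ independent of $\mathbf t$, $\mathbf z$ and $\varepsilon$. By Fubini's theorem,

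$$\operatorname{vol}S_l\le\operatorname{vol}S_{l-1}+2C_0\varepsilon\,6^{dN-1}.$$

Hence $\operatorname{vol}S_{dN}\le C_1\varepsilon$, uniformly in $\mathbf t$ and $\mathbf z$.

Suppose the times $\mathbf t$ serve all targets at accuracy $\varepsilon$. For each target $\mathbf y=(y_1,\dots,y_N)$, some $\lambda$ then satisfies

$$\gamma\{z:|F_{\mathbf t,\lambda}(z)-y_j|\le\varepsilon\}\ge\frac1N-\varepsilon\ge\frac1{2N}\qquad\text{for every }j.$$

So for independent $z_j\sim\gamma$, we have $\mathbf y\in S_{dN}$ with probability at least $(2N)^{-N}$. Let $v_d$ be the volume of the unit ball. Integrating over targets gives

$$(2N)^{-N}v_d^N\le\mathbb E\operatorname{vol}S_{dN}\le C_1\varepsilon,$$

which fails for small $\varepsilon$. Thus $K_N\ge dN/P$.

If the times may depend on the target, let $\mathbf t$ vary together with $\lambda$ in the definition of $S_0$. The same argument then applies whenever $(P+1)K<dN$. $\square$
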